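# Local differential privacy is a Gaussian inverse problem: equivalence of experiments up to a factor 1 + o(1) in the noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax rates of locally private density estimation look like those of an inverse problem of difficulty 1/2. We prove a corresponding statement about the experiments themselves. Every sequentially interactive $\alpha$-locally private mechanism is equivalent to a Gaussian white noise model driven by the same operators, up to a factor $1\pm\eta$ in the noise level. Around a density $f_0$ the Gaussian model is linear, and the total variation error is $O((e^\alpha-1)\|f-f_0\|_2\log^2 n/\eta+1/n)$, with no smoothness assumption. For bounded $\alpha$ and with $\sqrt n$ additional observations, the equivalence holds globally, in variance-stabilized form, on Besov balls $B^s_{pq}([0,1]^d)$ with $s>d(1/p-1/2)_+$. It fails below this threshold. When $\alpha\log^2n\to0$, we deduce that the relative efficiency of two $L^2$-bounded convex models, over all decision problems with bounded loss, is governed by their total variation distances alone.

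## 1. Introduction

### Statistical model

Let $X_1,\dots,X_n$ be i.i.d. with density $f\in L^2([0,1]^d)$. Each $X_i$ belongs to a different user, who releases only a randomized message $Z_i$.

### Local differential privacy

A *channel* is a Markov kernel $Q$ from $[0,1]^d$ to a standard Borel space such that $Q(\cdot|x)\le e^\alpha Q(\cdot|x')$ for all $x,x'$. In a *sequentially interactive mechanism*, $Z_i\sim Q_i(\cdot|X_i)$, where $Q_i$ is chosen measurably from the earlier messages and auxiliary randomness. The mechanism is *non-interactive* if the channels are fixed in advance.

Fix a density $f_0\in L^2$. For a channel $Q$, put $\nu=\int Q(\cdot|x)f_0(x)dx$. Let $q_z(x)\in[e^{-\alpha},e^\alpha]$ be a jointly measurable version of $dQ(\cdot|x)/d\nu$ at $z$. A message then has $\nu$-density
$$Kf(z)=\int q_z(x)f(x)\,dx,\qquad\text{and}\qquad Kf_0=1 .$$

### Private vs. Gaussian observations

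We describe each model as an *oracle*, which receives a channel $Q$ and returns a fresh observation. With $W$ a white noise of intensity $\nu$, the three oracles are
$$
\begin{array}{lll}
\mathsf P: & Z\sim Kf\,d\nu & \text{(private)},\\
\mathsf L_t: & dy=Kf\,d\nu+t^{-1/2}dW & \text{(linear)},\\
\mathsf G_t: & dy=2\sqrt{Kf}\,d\nu+t^{-1/2}dW & \text{(variance-stabilized)}.
\end{array}
$$
As an experiment, $\mathsf G_t$ does not depend on $f_0$, since a change of reference measure acts on it by an isometry. A mechanism is a strategy for making $n$ calls to $\mathsf P$.

We say that $\mathsf O$ *simulates $n$ calls of* $\mathsf O'$ *with error* $e(f)$ if there is a randomized procedure, free of $f$, with two properties.

- On receiving a channel, it calls $\mathsf O$ once with that channel and returns an answer.
- For every strategy choosing channels from earlier answers, the law of the transcript is within total variation distance $e(f)$ of its law under $\mathsf O'$.

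For a constant strategy, $\sup_f e(f)$ bounds Le Cam's deficiency.

### Goals

Butucea, Dubois, Kroll and Saumard [5] found the private minimax rates over Besov balls, up to logarithms. They observed that the exponents and the elbow match those of a white noise inverse problem whose singular values decay like $k^{-\rho}$ with $\rho=1/2$ [12]. This raises three questions.

1. Is the private experiment itself a Gaussian inverse problem, so that constants, tests and confidence sets transfer along with rates?
2. How much smoothness does this require, and does it survive interaction?
3. Which operators can occur?

### Short bibliography

- Private minimax rates go back to Duchi, Jordan and Wainwright [7]. The cost of adaptation is studied in [6]. Rohde and Steinberger [19] and Duchi and Ruan [8] showed that total variation moduli govern the private estimation of functionals.
- Steinberger [21] proved local asymptotic mixed normality for sequentially interactive mechanisms in regular parametric models; see also [2]. This is the closest earlier result. It concerns $n^{-1/2}$-neighbourhoods of a finite-dimensional parameter. Theorem 1 below covers whole $L^2$ balls of radius $o(\log^{-2}n)$.
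- Without privacy, Nussbaum [18] proved equivalence with white noise for univariate densities that are bounded below and have Hölder smoothness $s>1/2$; see also [3]. That equivalence fails at $s=1/2$ [4]. Issartel and Roueff [10] discuss how a classical equivalence can break down after privatization.
- Local privacy is equivalent to statistical queries up to polynomial factors [11]. For non-interactive linear queries, its sample complexity is approximately a factorization norm [9].

All our comparisons allow a factor $1\pm\eta$ in the information, where $\eta$ may tend to zero. This is in the spirit of Le Cam's additional observations [14]. It is weaker than a vanishing Le Cam distance at identical noise levels.

## 2. Results

### Equivalence without smoothness

**Theorem 1.** *Let $n\ge3$, $\alpha>0$, $0<\eta\le1/2$, and let $f_0\in L^2$ be a density. Then $\mathsf P$ simulates $n$ calls of $\mathsf L_{1-\eta}$, and also of $\mathsf G_{1-\eta}$. Conversely, each of $\mathsf L_{1+\eta}$ and $\mathsf G_{1+\eta}$ simulates $n$ calls of $\mathsf P$. In all four cases the error at $f$ is at most*
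$$C\left(\frac{(e^\alpha-1)\,\|f-f_0\|_2\,\log^2n}{\eta}+\frac1n\right),$$
*where $C$ is a universal constant.*

In particular, if all users apply the same channel, then up to this error $(Z_1,\dots,Z_n)$ lies between the two linear inverse problems
$$dy=Kf\,d\nu+\big((1\pm\eta)n\big)^{-1/2}dW .$$
The channel may depend on $n$ in any way, and $f$ need not be bounded above or below.

### Besov classes

Let $\mathcal F$ be the set of densities in a fixed ball of $B^s_{pq}([0,1]^d)$, with $1\le p,q\le\infty$.

**Theorem 2.** *Let $\alpha\le\bar\alpha$ and $s>d(1/p-1/2)_+$, and put $\sigma=\min\{s-d(1/p-1/2)_+,\,1/2\}$. Allow the simulators $\lfloor\sqrt n\rfloor$ preliminary calls with fixed channels. Then, for $0<\eta\le 1/2$, $\mathsf P$ simulates $n$ calls of $\mathsf G_{1-\eta}$, and $\mathsf G_{1+\eta}$ simulates $n$ calls of $\mathsf P$. Uniformly on $\mathcal F$, the error is at most*
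$$e_n=C(\mathcal F,\bar\alpha)\,\eta^{-1}n^{-\sigma/(8d)}\log^2n .$$

For $p\ge2$, every $s>0$ is allowed, in every dimension. Both $\eta$ and $e_n$ can be taken polynomially small.

Take any loss with values in $[0,1]$, possibly depending on $n$. Let $R_n(\mathsf O)$ be the minimax risk over $\mathcal F$, minimized over decision rules and over strategies with $n$ calls to $\mathsf O$. With $n'=n+\lfloor\sqrt n\rfloor$, Theorem 2 gives
$$R_{n'}(\mathsf G_{1+\eta})-e_n\le R_n(\mathsf P),\qquad R_{n'}(\mathsf P)\le R_n(\mathsf G_{1-\eta})+e_n .$$

### Optimality

The threshold in Theorem 2 has an elbow at $p=2$. It cannot be lowered, even at the price of a constant factor in the noise level.

**Theorem 3.** *Fix $\alpha,t>0$, $1\le p<2$ and $0<s<d(1/p-1/2)$. There are channels $Q_n$ and finite sets $\mathcal F_n$ of densities, with $\max_{f\in\mathcal F_n}\|f-1\|_{B^s_{pq}}\to0$, having the following property. Any procedure that makes $n$ calls to $\mathsf G_t$ with $Q_n$, and $o(n)$ further calls with arbitrary channels, has maximal error at least $1/2-o(1)$ on $\mathcal F_n$ in reproducing $n$ messages from $Q_n$.*

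### High privacy

When $\alpha\to0$, localization is unnecessary and the Gaussian model can be described without channels. A *design* is a Borel probability $\mu$ on $\{\varphi\in L^2:|\varphi|\le1\}$. Given a design, the *canonical oracle* $\mathsf C_t$ returns
$$dy(\varphi)=\frac\alpha2\,\langle\varphi,f\rangle\,d\mu(\varphi)+t^{-1/2}dW(\varphi),$$
where $W$ has intensity $\mu$. Let $\mathcal D_R$ be the set of all densities with $\|f\|_2\le R$.

**Theorem 4.** *Fix $R$. Let $\alpha=\alpha_n$ and $\eta=\eta_n$ satisfy $\eta\to0$ and $\alpha\log^2n/\eta\to0$.*

*(a) Every sequentially interactive mechanism with $n$ users can be reproduced from $n$ calls to $\mathsf C_{1+\eta}$. Every strategy with $n$ calls to $\mathsf C_{1-\eta}$ can be reproduced by such a mechanism. The errors tend to zero uniformly on $\mathcal D_R$.*

*(b) Let $\theta\mapsto f_\theta$ and $\theta\mapsto g_\theta$ be affine maps from a convex set into $\mathcal D_R$. Suppose that the least $L$ such that*
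$$\|g_\theta-g_{\theta'}\|_1\le L\|f_\theta-f_{\theta'}\|_1\quad\text{for all }\theta,\theta'$$
*lies in $(0,\infty)$. Then every mechanism with $n$ users drawn from $g_\theta$ can be reproduced by a mechanism with $(1+o(1))L^2n$ users drawn from $f_\theta$. The error tends to zero uniformly in $\theta$. If $n\alpha^2\to\infty$, no constant smaller than $L^2$ has this property.*

In this regime, a convex model that is better for all two-point tests is asymptotically better for every decision problem with bounded loss. No Markov kernel between the two models is assumed.

### Connection to inverse problems

**Corollary 5.** *(a) For every channel, the singular values $\lambda_k$ of $K:L^2\to L^2(\nu)$, restricted to functions of mean zero, satisfy $\sum_k\lambda_k^2\le(e^\alpha-1)^2/4$.*

*(b) Let $Tf=\int\kappa(x)f(x)dx$, where $\kappa$ is a measurable map into a separable Hilbert space with $\|\kappa(x)\|^2\le M$. Under the assumptions of Theorem 2, a non-interactive mechanism with $n'$ users reproduces, with error $e_n$, the white noise model*
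$$y=Tf+\varepsilon W,\qquad \varepsilon^2=\frac{\pi M}{2(1-\eta)\,n\tanh^2(\alpha/2)} .$$

For a convolution on the circle, $M$ is the sum of the squared singular values. Hence every difficulty $\rho>1/2$ is attained, at noise level of order $(n\alpha^2)^{-1/2}$. By (a), no channel has singular values of order $k^{-\rho}$ with $\rho\le1/2$. The exponent observed in [5] is therefore the Hilbert–Schmidt boundary. The operator with $\rho=1/2$, truncated at a frequency polynomial in $n$, is attained with $\varepsilon^2\asymp\log n/(n\alpha^2)$.

## 3. Discussion

We do not know whether the factor $1\pm\eta$ can be removed for $\mathsf G$. We also leave open the boundary case $s=d(1/p-1/2)$. Mechanisms that query the same user repeatedly are not covered. One of the kernels below is obtained by duality, so we make no claim of computational efficiency.

## Appendix A. Proof of Theorem 1

The proof has three ideas.

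1. Privacy bounds the functions $q_z$ in $L^2$. As a result, a white noise observation of all tensor powers of $f-f_0$ can be almost uninformative and still be far more informative than one message.
2. In the presence of this auxiliary observation, one message can be exchanged for one Gaussian observation with error $O(n^{-3})$. The auxiliary observation is returned intact, so it is paid for only once.
3. Each exchange consumes some information about higher powers of $f-f_0$. We replenish it from a fraction $\eta$ of the linear information.

Reusable auxiliary experiments are known as catalysts in the exact comparison of binary experiments; see [17].

### A.1 Notation

We replace $\eta$ by $10\eta$, so from now on $\eta\le1/20$. Put
$$\ell=\log n,\qquad k=C_0\ell^3/\eta^3,\qquad m=\eta k/2,\qquad \beta=c_0\eta/\ell^2 .$$
Here $C_0$ is a large universal constant, and $c_0$ is then chosen small enough. Define
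$$\varphi_z=\frac{\beta(q_z-1)}{e^\alpha-1},\qquad v=\frac{(e^\alpha-1)(f-f_0)}{\beta},\qquad h_z=\langle\varphi_z,v\rangle .$$
Then $\|\varphi_z\|_2\le\beta$, $\int\varphi_z\,d\nu=0$ and $Kf(z)=1+h_z$. We must bound the error by $C(\|v\|_2+1/n)$. We may therefore take $\{\|v\|_2\le1/2\}$ as the parameter set.

Let $\mathbb F=\bigoplus_{j\ge1}(L^2)^{\otimes j}$ and $V=(v^{\otimes j})_{j\ge1}$, so that $\|V\|\le2\|v\|_2\le1$. An element $a=(a_j)\in\mathbb F$ defines the function $v\mapsto\langle a,V\rangle$. Products of such functions are represented by tensor products. The norm $|a|=\sum_j\|a_j\|$ dominates $\|a\|$ and is submultiplicative. Thus, for $0\le u\le1$, the functions $\log(1+uh_z)$ and $h_z/(1+uh_z)$ are represented by elements with $|a|\le2\beta$.

For a bounded operator $J\ge0$ on $\mathbb F$, let $N(J)$ be the observation of $J^{1/2}V$ in standard white noise. By polar decomposition, observing $TV$ in white noise is equivalent to $N(T^*T)$. In particular, $N(J+J')$ and the independent pair $N(J)\otimes N(J')$ can be converted into each other exactly. We call this *splitting* and *merging*. The auxiliary observation is $S=N(I)$.

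Write $aa^*$ for the operator $\langle a,\cdot\rangle a$, and put
$$A_z=\varphi_z\varphi_z^*,\qquad B_z=\sum_{j\ge2}2^j\varphi_z^{\otimes j}(\varphi_z^{\otimes j})^*,\qquad A=\int A_z\,d\nu,\qquad B=\int B_z\,d\nu .$$
Then $\operatorname{tr}A_z\le\beta^2$ and $\operatorname{tr}B_z\le8\beta^4$. If $a=\varphi_z+\sum_{j\ge2}c_j\varphi_z^{\otimes j}$ with $|c_j|\le1$, the Cauchy–Schwarz inequality gives
$$(1-\eta)A_z-B_z/\eta\ \le\ aa^*\ \le\ (1+\eta)A_z+B_z/\eta. \tag{1}$$

A call to $\mathsf L_t$ is $N(tA)$. Expanding $2\sqrt{1+h}-2$ in powers of $h$ and using (1) shows that a call to $\mathsf G_t$ is $N(tA')$, where
$$(1-\eta)A-B/\eta\le A'\le(1+\eta)A+B/\eta. \tag{2}$$

We write $\mathcal E\succeq\mathcal E'$ if some Markov kernel maps $\mathcal E$ to $\mathcal E'$ with total variation error at most $Cn^{-3}$ for all $\|v\|_2\le1/2$.

### A.2 Exchanging one message

**Lemma 1.** *Let $Z$ denote the experiment with laws $(1+h_z)\,d\nu(z)$. Then*
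$$S\otimes N\big((1+7\eta)A+2B/\eta\big)\succeq S\otimes Z,\qquad S\otimes Z\otimes N(2B/\eta)\succeq S\otimes N\big((1-7\eta)A\big).$$

*Proof.* We use Le Cam's randomization criterion [13, 22] for dominated experiments on standard Borel spaces. It says the following. Suppose that, for every finitely supported prior and every finite decision problem with utilities in $[1,2]$, the Bayes value of $\mathcal E'$ exceeds that of $\mathcal E$ by at most $e$. Then some Markov kernel maps $\mathcal E$ to $\mathcal E'$ with error at most $2e$.

*Step 1: the smoothed value function.* Fix a prior $w$ with finite support $\Theta$, and utilities $U(d,v)\in[1,2]$. An experiment with likelihood ratios $R=(R_v)_{v\in\Theta}$ has Bayes value $E\,\Phi(wR)$, where
$$\Phi(x)=\max_d\sum_vU(d,v)x_v .$$
Here products of vectors are coordinatewise, and $E$ refers to the law at $v=0$.

Replace the maximum by an $\ell^r$ norm, and let $r\to\infty$ at the end. For large $r$, the function $\Phi$ is convex and smooth on the positive orthant, and $0\le\Phi(x)\le4\|x\|_1$. Its first two derivatives in a direction $ax$ are at most $C_r\|a\|_\infty\|x\|_1$ and $C_r\|a\|_\infty^2\|x\|_1$ in absolute value. This justifies the differentiations and the use of Itô's formula below. No other constant depends on $r$.

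Let $\Lambda_v=\exp(\langle V,W\rangle-\|V\|^2/2)$ be the likelihood ratio of $S$. Put
$$\Psi(x)=E\,\Phi(x\Lambda),\qquad H_x(a)=\frac{d^2}{du^2}\Psi\big(x(1+ua)\big)\Big|_{u=0}.$$
The form $H_x$ is nonnegative and has finite rank on $\mathbb F$. We identify it with an operator. For $F\in\mathbb F$, the Cameron–Martin formula gives
$$\Psi(xe^F)=E[\Phi(x\Lambda)\rho_F],\qquad \rho_F=\exp(\langle F,W\rangle-\|F\|^2/2). \tag{3}$$
Take $F=\log(1+ua)$ and differentiate twice. Since $E\Lambda_v^2\le e$,
$$H_x(a)=E\big[\Phi(x\Lambda)\big(\langle a,W\rangle^2-\|a\|^2-\langle a\otimes a,W\rangle\big)\big]\le C|a|^2\|x\|_1. \tag{4}$$

*Step 2: the Hessian is multiplicatively stable.* Let $\gamma=3\ell/\eta$. We claim that
$$|H_{we^F}(a)-H_w(a)|\le2\eta H_w(a)+Cn^{-3}|a|^2e^{2\gamma^2\|F\|^2}. \tag{5}$$
By (3), $H_{we^F}(a)=E[\rho_FD]$, where $D=\frac{d^2}{du^2}\Phi(w(1+ua)\Lambda)|_{u=0}$. The variable $D$ does not depend on $F$, and $D\ge0$ by convexity. Separating the cases $|\log\rho_F|\le\eta$ and $|\log\rho_F|>\eta$ gives
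$$|\rho_F-1|\le2\eta+e^{-(\gamma-1)\eta}(\rho_F^{\gamma}+\rho_F^{-\gamma})\le2\eta+Cn^{-3}e^{\gamma^2\|F\|^2}(\rho_{\gamma F}+\rho_{-\gamma F}).$$
Multiply by $D$ and take expectations. By (4) and $\|V\|\le1$,
$$E[\rho_{\pm\gamma F}D]=H_{we^{\pm\gamma F}}(a)\le C|a|^2e^{\gamma\|F\|}.$$
This proves (5).

*Step 3: the gain from a message.* Put $x_A=\frac12\operatorname{tr}(H_wA)$ and $x_B=\frac12\operatorname{tr}(H_wB)$. Since $\int h_z\,d\nu=0$, Taylor's formula shows that adding $Z$ to $S$ raises the Bayes value by
$$\Gamma=\int\!\!\int_0^1(1-u)\,H_{w(1+uh_z)}\Big(\frac{h_z}{1+uh_z}\Big)\,du\,d\nu(z).$$
Apply (5) with $F=\log(1+uh_z)$, noting that $\gamma\beta\le3c_0$. Then apply (1). Up to additive errors $Cn^{-3}$,
$$(1-2\eta)\big((1-\eta)x_A-x_B/\eta\big)\le\Gamma\le(1+2\eta)\big((1+\eta)x_A+x_B/\eta\big). \tag{6}$$

*Step 4: the gain from a Gaussian observation.* Let $J=tA+t'B$ with $0\le t\le2$ and $0\le t'\le2/\eta$. Then $\operatorname{tr}J\le3\beta^2$. Since $J$ preserves degrees, we can write $J=\sum_ie_ie_i^*$ with each $e_i$ homogeneous, so that $|e_i|=\|e_i\|$.

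Take independent Brownian motions $b_i$ and any $F_0$ with $\|F_0\|\le2\beta$. Set
$$F_u=F_0+\sum_ib_i(u)e_i-\frac u2\sum_ie_i\otimes e_i .$$
The vector $e^{F_1-F_0}$ has the law of the likelihood ratios of $N(J)$. By Itô's formula,
$$E\Psi(we^{F_1})-\Psi(we^{F_0})=\frac12\int_0^1\sum_iE\,H_{we^{F_u}}(e_i)\,du .$$
The vector $F_u$ is Gaussian. Its mean has norm at most $4\beta$ and its covariance has trace at most $3\beta^2$. Hence $Ee^{2\gamma^2\|F_u\|^2}\le C$ when $c_0$ is small. By (5), this gain lies, up to $Cn^{-3}$, between the two numbers
$$(1\pm2\eta)(tx_A+t'x_B). \tag{7}$$

*Step 5: conclusion.* For $F_0=0$, $t=1+7\eta$ and $t'=2/\eta$, the lower value in (7) is at least the upper bound in (6). This proves the first assertion.

For the second, apply (7) conditionally on $Z$, with $F_0=\log(1+h_Z)$, $t=0$ and $t'=2/\eta$. Together with (6), this shows that the gain from $Z\otimes N(2B/\eta)$ is at least $(1-3\eta)x_A-Cn^{-3}$. The gain from $N((1-7\eta)A)$ is at most $(1-5\eta)x_A+Cn^{-3}$. ∎

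The kernels of Lemma 1 can be chosen measurably in the channel. Indeed, $\varphi_Z$ is sufficient, so the lemma involves $Q$ only through the law of $\varphi_Z$ under $\nu$. These laws form a separable space for the Wasserstein distance. If two of them are at distance $\tau$, an optimal coupling converts one message into the other with error at most $\tau$. Their operators $A$ and $B$ differ by $O(\tau)$ in norm, so the Gaussian experiments convert with error $O(\sqrt{\tau/\eta})$. It thus suffices to fix kernels on a countable dense set and to select optimal couplings measurably [23, Corollary 5.22].

### A.3 Producing higher powers

**Lemma 2.** *For every $z$, $\ N(mA_z)\succeq N(8kB_z/\eta)$.*

*Proof.* We add imaginary noise, as in [20], and keep the positive part of the resulting signed kernel, as in [15].

We observe $X=u+\xi$, where $u=\sqrt m\,h_z\in[-1,1]$ and $\xi$ is standard normal. The target is a Gaussian sequence with mean
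$$g(u)=\big((8k/\eta)^{1/2}(2/m)^{j/2}u^j\big)_{j\ge2}.$$
Let $r=\sqrt{6\ell}$. For complex $\omega$ with $|\omega|\le r+1$ and $C_0$ large,
$$\|g(\omega)\|^2\le\frac{256|\omega|^4}{\eta^3k}\le\frac1{12\ell}.$$

Put $p_\omega(y)=\exp\big(\sum_jg_j(\omega)y_j-\frac12\sum_jg_j(\omega)^2\big)$. For almost every standard Gaussian sequence $y$, this is holomorphic in $\omega$ on a neighbourhood of that disc. Moreover $Ep_\omega=1$ and $E|p_\omega|^2=e^{\|g(\omega)\|^2}$.

The real part of $p_\omega$ can be negative only if $|\langle\operatorname{Im}g(\omega),y\rangle|>1$. This event has probability at most $2n^{-6}$. By Cauchy–Schwarz, the normalized positive part $\tilde p_\omega$ of $\operatorname{Re}p_\omega$ is within $Cn^{-3}$ of $\operatorname{Re}p_\omega$ in $L^1$.

Now draw an independent standard normal $\xi'$ and let $\omega=X+i\xi'$. If $|\omega|\le r+1$, output a sample from $\tilde p_\omega$. Otherwise output anything. The event $|\xi+i\xi'|\le r$ has probability $1-n^{-3}$. Conditionally on it, $\omega-u$ is rotation invariant. By the mean value property, $\operatorname{Re}p_\omega$ then averages to $p_u$, which is the target density. ∎

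### A.4 A concentration inequality

The next lemma is a standard variant of the matrix Chernoff bound [1, 16].

**Lemma 3.** *Let $Y_1,\dots,Y_n$ be adapted nonnegative operators with $\operatorname{tr}Y_i\le\tau$. Let $\bar Y_i$ be the conditional mean of $Y_i$ given the past, and let $0<\theta\le1$. With probability at least $1-C/n$, for all $i\le n$, both*
$$\sum_{j\le i}\big(Y_j-(1+\theta)\bar Y_j\big)\quad\text{and}\quad\sum_{j\le i}\big((1-\theta/2)\bar Y_j-Y_j\big)$$
*are at most $(3\tau\ell/\theta)I$.*

*Proof.* Take $\tau=1$. By compressing to an increasing sequence of subspaces, we may assume finite dimension. Let $M_i$ be $\theta$ times the first sum, and let $M'=M_{i-1}-\theta(1+\theta)\bar Y_i$. We use the Golden–Thompson inequality, the bound $e^{\theta Y}\le I+\theta(1+\theta)Y$, and the convexity of $\operatorname{tr}\exp$:
$$E[\operatorname{tr}e^{M_i}\mid\text{past}]\le\operatorname{tr}\big[e^{M'}(I+\theta(1+\theta)\bar Y_i)\big]\le\operatorname{tr}e^{M_{i-1}} .$$
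Hence $E\operatorname{tr}(e^{M_i}-I-M_i)\le-E\operatorname{tr}M_i\le n$. Since $e^x-1-x\ge0$, Markov's inequality gives $P(\lambda_{\max}(M_i)>3\ell)\le Cn^{-2}$. Now sum over $i$.

The second sum is treated in the same way, using $e^{-\theta Y}\le I-\theta(1-\theta/2)Y$. ∎

### A.5 The simulator

Let $(\mathsf O,\mathsf O')$ be one of the four pairs in the theorem, with precisions $1\pm10\eta$. For one call with any channel,
$$S\otimes\mathsf O\otimes N(4B/\eta)\ \succeq\ S\otimes\mathsf O'\otimes N(\eta A). \tag{8}$$
To see this when $\mathsf O=\mathsf P$, note that by (2) the operator of $\mathsf O'$ is at most $(1-8\eta)A+B/\eta$. Then apply the second part of Lemma 1. When $\mathsf O'=\mathsf P$, the operator of $\mathsf O$ plus $2B/\eta$ is at least $(1+8\eta)A$, again by (2). Then apply the first part.

The simulator keeps two hidden observations: a copy of $S$, and a *reserve* $N(J)$ with $J$ known. Suppose for now that it starts with genuine independent copies of both, with $J=I$. Let $\nu_i,A_i,B_i$ correspond to the $i$-th channel. At call $i$ it does the following.

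1. It splits $N(4B_i/\eta)$ off the reserve.
2. It calls $\mathsf O$ and applies (8). It outputs the $\mathsf O'$ component, keeps the new $S$, and merges $N(\eta A_i)$ into the reserve.
3. With probability $1/k$, it draws $z\sim\nu_i$ and splits $N(mA_z)$ off the reserve. It converts this into $N(8kB_z/\eta)$ by Lemma 2 and merges the result into the reserve.

It stops if a split is impossible.

Define an ideal process as follows. Its outputs are genuine answers of $\mathsf O'$. The draws in step 3, the updates of $J$ and the stopping rule are as above. Given the outputs and the draws, $S$ and the reserve are independent and have their nominal laws.

By (8) and Lemma 2, one round started from the ideal state ends within $Cn^{-3}$ of the next ideal state. Markov kernels contract total variation, so after $n$ rounds the two processes are within $Cn^{-2}$ of each other.

We next bound the probability that the ideal process stops. Let $Y_i=mA_z$ and $Y_i'=8kB_z/\eta$ if step 3 is carried out at call $i$, and let both be zero otherwise. Their conditional means are $\eta A_i/2$ and $8B_i/\eta$. After call $i$,
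$$J=I-\sum_{j\le i}(Y_j-2\bar Y_j)-\sum_{j\le i}\big(\tfrac12\bar Y'_j-Y'_j\big).$$
The traces of $Y_i$ and $Y'_i$ are at most $m\beta^2$ and $64k\beta^4/\eta$. Both bounds are at most $1/(12\ell)$ when $c_0$ is small. By Lemma 3 with $\theta=1$, with probability at least $1-C/n$ we have $J\ge I/2$ after every call.

On that event every split is possible. In step 1, this holds because $4B_i/\eta\le I/2$. In step 3, the split affects only degree one, while the subsequent merge affects only higher degrees.

Finally, replace the two initial copies of $N(I)$ by pure noise. This changes the law of the whole process by at most $C\|V\|$, and the simulator no longer needs anything that depends on $f$. The total error is at most $C(\|v\|_2+1/n)$. ∎

## Appendix B. Remaining proofs

Throughout, $a=\tanh(\alpha/2)$. To a design $\mu$ we associate the channel $Q_\mu$ that draws $\varphi\sim\mu$ and releases $(\varphi,b)$, where $b=\pm1$ has conditional mean $a\varphi(X)$. It is $\alpha$-private because $(1+a)/(1-a)=e^\alpha$. For every $f_0$ and every $u\in L^2$ of mean zero, its operator satisfies
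$$\|Ku\|^2_{L^2(\nu)}=\int\frac{a^2\langle\varphi,u\rangle^2}{1-a^2\langle\varphi,f_0\rangle^2}\,d\mu\ \ge\ a^2\int\langle\varphi,u\rangle^2d\mu . \tag{9}$$

Conversely, let $Q$ be any channel. By Fubini's theorem, $\operatorname{ess\,sup}q_z\le e^\alpha\operatorname{ess\,inf}q_z$ for almost every $z$. Also $\operatorname{ess\,inf}q_z\le1$. So $q_z$ is within $(e^\alpha-1)/2$ of a constant. Subtracting this constant and rescaling gives a design $\mu_Q$ such that, for $u$ of mean zero,
$$\|Ku\|^2_{L^2(\nu)}=\frac{(e^\alpha-1)^2}4\int\langle\varphi,u\rangle^2d\mu_Q . \tag{10}$$

### B.1 Proof of Theorem 2

Partition $[0,1]^d$ into $D$ equal dyadic cubes $I$, with $D\le n^{1/8}$ as large as possible. The embedding $B^s_{pq}\subset B^\sigma_{2\infty}$ shows that each $f\in\mathcal F$ is within $CD^{-\sigma/d}$ of its histogram in $L^2$.

For each cube, make $\lfloor\sqrt n/D\rfloor$ calls with the channel that releases a sign of mean $a1_I(X)$. Write $p_I=\int_If$. Under $\mathsf P$, averaging estimates $ap_I$ with mean squared error at most $CD/\sqrt n$. Under $\mathsf G_{1+\eta}$, averaging estimates $\sqrt{1+ap_I}$ with this accuracy. Clipping to $[1,\sqrt2]$ and squaring then gives the same bound for $ap_I$.

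Let $\hat f$ be the $L^2$ projection of the resulting histogram onto the convex set of densities. Since $(e^\alpha-1)/a=e^\alpha+1$,
$$(e^\alpha-1)^2E\|\hat f-f\|_2^2\le C\big(D^3n^{-1/2}+D^{-2\sigma/d}\big)\le Cn^{-\sigma/(4d)} .$$
Apply Theorem 1 conditionally, with $f_0=\hat f$, and take expectations. Neither $\mathsf P$ nor $\mathsf G_t$ depends on $f_0$, so this proves the theorem. ∎

### B.2 Proof of Theorem 3

*Construction.* Choose $\omega>0$ with $(1+\omega)(1-1/p+s/d)<1/2$. Partition $[0,1]^d$ into $2D\asymp n^{1+\omega}$ equal dyadic cubes $I_1,\dots,I_D,I_1',\dots,I_D'$. Let $(M_{uj})$ be a $D\times D$ Hadamard matrix. Let $\varphi_u$ equal $M_{uj}$ on $I_j$ and $-M_{uj}$ on $I'_j$. The channel $Q_n$ releases a uniform index $U$ and a sign $b$ of mean $a\varphi_U(X)$.

Put $\varepsilon=12/(a\sqrt n)$ and $f_j=1-\varepsilon+\varepsilon\psi_j$, where $\psi_j$ is a fixed smooth bump density rescaled to $I_j$. Then
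$$\|f_j-1\|_{B^s_{pq}}\le C\varepsilon D^{1-1/p+s/d}\to0 .$$
With $f_0=1$ we have $Kf_j(u,b)=1+a\varepsilon bM_{uj}$.

*The private experiment.* From the messages, form the list
$$\mathcal L=\Big\{l:\ n^{-1/2}\sum_ib_iM_{U_il}\ge6\Big\}.$$
Under $f_j$, the $l$-th statistic has mean $12\cdot1_{\{l=j\}}$ and variance at most one. Call it a success if $j\in\mathcal L$ and $|\mathcal L|\le D/4$. By the inequalities of Chebyshev and Markov, success has probability at least $1-1/36-1/9-4/D$. This exceeds $3/4$ for large $n$. The list takes at most $(2D)^n$ values.

*The Gaussian experiment.* We may answer the $o(n)$ further calls as if $f=1$. This costs $o(n)\varepsilon^2=o(1)$ in Kullback–Leibler divergence.

The drift $2\sqrt{Kf_j}$ is an affine function of $bM_{uj}$. So the $n$ main calls reduce to observing $\tau e_j+\xi$ in $\mathbb R^D$, with $\tau$ bounded and $\xi$ standard normal. Let $\Lambda_l=e^{\tau\xi_l-\tau^2/2}$.

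Consider any simulated sample and its list. For any $T>0$, the success probability averaged over $j$ is at most
$$E\max_{\mathcal L}\frac1D\sum_{l\in\mathcal L}\Lambda_l\le\frac14+E[\Lambda_11_{\{\Lambda_1>T\}}]+T\sqrt{\frac{n\log(2D)}{2D}} .$$
Here the maximum runs over the possible lists of size at most $D/4$, and we applied Hoeffding's bound to the truncated variables. Letting $n\to\infty$ and then $T\to\infty$ bounds the success probability by $1/4+o(1)$. The error is therefore at least $1/2-o(1)$. ∎

### B.3 Proof of Theorem 4

(a) Apply Theorem 1 with $f_0=1$ and $\eta/2$ in place of $\eta$. By (10), a call to $\mathsf L_{1+\eta/2}$ with channel $Q$ can be generated from a call to $\mathsf C_{1+\eta}$ with design $\mu_Q$. By (9), a call to $\mathsf C_{1-\eta}$ with design $\mu$ can be generated from a call to $\mathsf L_{1-\eta/2}$ with channel $Q_\mu$. Both statements hold for large $n$, because $\alpha=o(\eta)$.

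(b) *Upper bound.* By convexity, the span of the differences $f_\theta-f_{\theta'}$ consists of their scalar multiples. For $|\varphi|\le1$, the map $f_\theta-f_{\theta'}\mapsto\langle\varphi,g_\theta-g_{\theta'}\rangle$ therefore defines a linear functional on this span, of $L^1$-norm at most $L$. By the Hahn–Banach theorem it is represented by $L\tilde\varphi$ with $|\tilde\varphi|\le1$. Taking $\tilde\varphi$ of least $L^2$ norm makes the choice measurable.

Thus a call to $\mathsf C_{1+\eta}$ for $g_\theta$ can be generated from a call to $\mathsf C_t$ for $f_\theta$, with $t=L^2(1+\eta)$. By (a), it remains to generate $n$ such calls from $(1+o(1))L^2n$ calls to $\mathsf C_{1-\eta}$.

We use a reserve again, now on $L^2$. The $i$-th design has information operator $J_i=(\alpha^2/4)\int\varphi\varphi^*d\mu_i$. Let $r=t/((1-\eta)(1-\eta/2))$. Make $\lfloor r\rfloor$ or $\lceil r\rceil$ calls with this design, at random and with mean $r$. Merge them into the reserve, and split off $tJ_i$.

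By Lemma 3 with $\theta=\eta$, an initial reserve $(C_L\alpha^2\log n/\eta)I$ suffices with probability $1-o(1)$. On $\mathcal D_R$, this reserve is within $o(1)$ of pure noise. The number of calls is at most $rn+n^{2/3}$ with probability $1-o(1)$, and we stop if it is exceeded.

*Lower bound.* Take $\theta,\theta'$ whose ratio of distances is $L'$, close to $L$. Since $n\alpha^2\to\infty$, we can choose $\theta_n$ on the segment between them with $\sqrt n(\alpha/2)\|g_{\theta_n}-g_\theta\|_1=1$. Use (a) with the design concentrated at $\operatorname{sign}(g_{\theta_n}-g_\theta)$. On the pair $\{\theta,\theta_n\}$, $n$ users from $g$ then yield a Gaussian shift of size $1-o(1)$.

On the same pair, each call to $\mathsf C_{1+\eta}$ for $f$ is a Gaussian shift of size at most $\sqrt{1+\eta}/(L'\sqrt n)$. It can be generated from a shift of exactly that size. By (a), any mechanism with $cn$ users from $f$ is therefore asymptotically dominated by a shift of size $\sqrt c/L'$. Hence $c\ge L'^2$. ∎

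### B.4 Proof of Corollary 5

For (a), sum (10) over an orthonormal basis of the functions of mean zero, and use $\|\varphi\|_2\le1$.

For (b), let $G$ be a standard white noise on the Hilbert space. Take $\mu$ to be the law of
$$\varphi(x)=M^{-1/2}\|\kappa(x)\|\operatorname{sign}\langle G,\kappa(x)\rangle .$$
For every vector $e$, we have $E[\langle\varphi,u\rangle\langle G,e\rangle]=\sqrt{2/(\pi M)}\,\langle Tu,e\rangle$. Bessel's inequality gives
$$\int\langle\varphi,u\rangle^2d\mu\ge\frac2{\pi M}\|Tu\|^2 .$$
This is the classical proof of the little Grothendieck inequality.

Let $n$ users apply $Q_\mu$, and let the remaining users provide $\hat f$ as in B.1. No channel depends on $\hat f$, so the mechanism is non-interactive. Theorem 1 yields $n$ calls of $\mathsf L_{1-\eta}$ centred at $\hat f$, with expected error at most $e_n$. By (9), these calls dominate the observation $T(f-\hat f)+\varepsilon W$. Adding $T\hat f$ completes the proof. ∎

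## References

1. R. Ahlswede, A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory* 48, 2002.
2. C. Amorino, A. Gloter. Factorization by extremal privacy mechanisms: new insights into efficiency. arXiv:2507.21769.
3. L. D. Brown, A. V. Carter, M. G. Low, C.-H. Zhang. Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.* 32, 2004.
4. L. D. Brown, C.-H. Zhang. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* 26, 1998.
5. C. Butucea, A. Dubois, M. Kroll, A. Saumard. Local differential privacy: elbow effect in optimal density estimation and adaptation over Besov ellipsoids. *Bernoulli* 26, 2020. Presented in Leiden, June 2019.
6. T. T. Cai, A. Chakraborty, L. Vuursteen. The cost of adaptation under differential privacy: optimal adaptive federated density estimation. arXiv:2512.14337.
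7. J. C. Duchi, M. I. Jordan, M. J. Wainwright. Minimax optimal procedures for locally private estimation. *J. Amer. Statist. Assoc.* 113, 2018.
8. J. C. Duchi, F. Ruan. The right complexity measure in locally private estimation: it is not the Fisher information. *Ann. Statist.* 52, 2024.
9. A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.
10. Y. Issartel, F. Roueff. On the privacy cost for dependent Gaussian data: spectral density estimation under local differential privacy. arXiv:2608.24847.
11. S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM J. Comput.* 40, 2011.
12. G. Kerkyacharian, P. Petrushev, D. Picard, T. Willer. Needlet algorithms for estimation in inverse problems. *Electron. J. Stat.* 1, 2007.
13. L. Le Cam. Sufficiency and approximate sufficiency. *Ann. Math. Statist.* 35, 1964.
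14. L. Le Cam. On the information contained in additional observations. *Ann. Statist.* 2, 1974.
15. M. Lou, G. Bresler, A. Pananjady. Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250.
16. S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127, 2017.
17. X. Mu, L. Pomatto, P. Strack, O. Tamuz. From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica* 89, 2021.
18. M. Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* 24, 1996.
19. A. Rohde, L. Steinberger. Geometrizing rates of convergence under local differential privacy constraints. *Ann. Statist.* 48, 2020.
20. L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18, 1989.
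21. L. Steinberger. Efficiency in local differential privacy. *Ann. Statist.* 52, 2024.
22. E. Torgersen. *Comparison of Statistical Experiments*. Cambridge University Press, 1991.
23. C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
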